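\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage{braket}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\amp}[3]{\bra{#1}#2\ket{#3}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\gate}[1]{\mathsf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\sloppy

\title{\Large\bf Stabilizer Circuits, Arf Invariants, and Randomized\\ Strong Simulation Without Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized (Monte Carlo) algorithm that computes a standard-basis amplitude of a unitary $n$-qubit stabilizer circuit of $s \geq n$ gates exactly, phase included, in time $O(ns\log(2s/n))$ and linear space. The best previous bound in $n$ and $s$ was $O(n^{\omega-1}s)$, where $\omega$ is the exponent of matrix multiplication. For circuits of linear size the time falls from $O(n^\omega)$ to $O(n^2)$. Output probabilities, including marginals, take randomized time $O((r+1)s)$, where $r$ is the entropy of the measured qubits. The main tool is a Lanczos iteration that computes the Arf invariant of a quadratic form over $\F_2$ without writing down its matrix. Guan and Regan showed that, for circuits with $O(n)$ Hadamard gates and $O(n^2)$ phase and $\gate{CZ}$ gates, computing an output probability $p$ is linear-time equivalent to matrix rank over $\F_2$ on the promise that $p>0$. We remove the promise by a randomized reduction with one-sided error, and we prove a similar equivalence, up to logarithmic factors, between arbitrary unitary stabilizer circuits and sparse matrices.
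\end{abstract}

\section{Introduction}\label{sec:intro}

Let $C$ be a stabilizer circuit on $n$ qubits with $s$ gates, of which $h$ are Hadamard gates. One extra qubit suffices to make all the gates real. Here is a recursive way to compute an amplitude $\amp{z}{C}{x}$ of a real circuit:
\begin{enumerate}
\item If $h \leq n$, evaluate the sum over Feynman paths as a quadratic Gauss sum.
\item Otherwise write $C = C_2C_1$ with half of the Hadamard gates in each part.
\item Find a string $y$ for which $\tau(y) = \amp{z}{C_2}{y}\amp{y}{C_1}{x}\amp{z}{C}{x}$ is nonzero, and compute $\tau(y)$. If there is no such $y$, output $0$.
\item Compute $\amp{z}{C_2}{y}$ and $\amp{y}{C_1}{x}$ recursively and divide $\tau(y)$ by both.
\end{enumerate}

\noindent
Step 3 is not circular, because $\tau(y)$ does not depend on the global signs of $C_1$ and $C_2$. It is a Gauss sum $\sum_w (-1)^{Q(w)}$, up to a known factor, in only $3n$ variables however long the circuit is. The matrix $\mat{B}$ of the form $Q$ may be dense, but passes through the circuit apply it to a vector in $O(s+n)$ steps. We will show that any such sum can be evaluated as follows:
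\begin{enumerate}
\item Choose random vectors $d,u,v$ over an extension field of $\F_2$ of odd degree.
\item Let $\mat{J}$ have entries $d_id_j$ off the diagonal and zeros on it, and put $\mat{T} = \mat{J}\mat{B}$.
\item Run a three-term recurrence in $\mat{T}$ from $u$ and $v$. With high probability it produces, one pair $(e_j,f_j)$ at a time, a symplectic basis for a complement of the kernel of $\mat{B}$.
\item If $Q$ is nonzero at a random vector of the kernel, output $0$. Otherwise the number of pairs gives the magnitude of the sum, and the trace of $\sum_j Q(e_j)Q(f_j)$ gives its sign.
\end{enumerate}

The main theorem of Guan and Regan \cite{GR19} has two parts. The first computes the amplitude in time $O(s+n+h^\omega)$. The second says that, when $h = \Theta(n)$ and $s = O(n^2)$, computing $p = |\amp{0^n}{C}{0^n}|^2$ is linear-time equivalent to $n\times n$ matrix rank over $\F_2$ on the promise that $p>0$. They leave open the complexity of deciding whether $p>0$.

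Other bounds are better when $h$ is large. The tableau method \cite{AG04} spends $O(n)$ time per gate but loses the global phase. The CH-form of Bravyi et al.\ \cite{BBC+19} keeps the phase and spends $O(n^2)$ time per Hadamard gate; see \cite{dBH22,KPS26} for other phase-sensitive simulators. Gosset, Grier, Kerzner, and Schaeffer \cite{GGKS20} brought multi-qubit measurement into time $O(n^\omega)$ and gave faster sampling for graphs of small treewidth. Pang and Solomonik \cite{PS25} compute amplitudes in time $O(st^{\omega-1})$ from a tree decomposition of width $t$, and hence in time $O(sn^{\omega-1})$ for every circuit with $s = \Omega(n)$. That is the best general bound we know of (see also the comparison in \cite{GHL+26}). At present $\omega \leq 9/4$ over every field \cite{Ope26,Li26}.

In this paper a \emph{stabilizer circuit} is a sequence of gates from $\{\gate{H},\gate{S},\gate{CZ},\gate{CNOT},\gate{X},\gate{Z}\}$, with no intermediate measurements. The machine is a RAM with words of $\Theta(\log(s+n))$ bits that can draw a random word in one step. ``With high probability'' means with error at most $(s+n)^{-c}$ for any desired constant $c$, and $\Ot$ hides factors polylogarithmic in the input size.

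\begin{theorem}[main]\label{thm:main}
Let $C$ be an $n$-qubit stabilizer circuit with $s$ gates, $h$ of them Hadamard gates, and let $x$ be a standard-basis input.
\begin{itemize}
\item[(a)] For any $z \in \{0,1\}^n$, the exact amplitude $\amp{z}{C}{x}$ is computable with high probability in $O(s+n)$ words of space and in time
\[
O\bigl((s+n)\,(1+n\log(1+h/n))\bigr).
\]
This is $O((s+n)(h+1))$ when $h \leq n$ and $O(sn\log(2h/n))$ when $h>n$.
\item[(b)] The probability $p$ that measuring a given set of output qubits in the standard basis yields a given string is computable exactly, with high probability, in time $O((s+n)(r+1))$. Here $r \leq \min(n,h)$ is the entropy of that measurement, and $p$ is $0$ or $2^{-r}$.
\item[(c)] If $C$ has only $\gate{H}$, $\gate{S}$, and $\gate{CZ}$ gates, then computing $p$, with no promise, reduces in randomized time $O(s+(h+n)^2)$ to $O(1)$ rank computations on matrices of order $O(h+n)$ over $\F_2$. For every $C$ it reduces in randomized time $\Ot(s+n)$ to $O(1)$ rank computations on matrices with $\Ot(s+n)$ nonzero entries. Both reductions are always correct when $p>0$, and err with probability below any chosen positive constant when $p=0$.
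\end{itemize}
\end{theorem}

\noindent
The table compares the bounds for one amplitude.
\begin{center}
\begin{tabular}{l|cccc}
 & \cite{GR19} & \cite{BBC+19} & \cite{PS25} & Theorem~\ref{thm:main}(a)\\ \hline
$s,h = \Theta(n)$ & $n^\omega$ & $n^3$ & $n^\omega$ & $n^2$\\
$s,h = \Theta(n^2)$ & $n^{2\omega}$ & $n^4$ & $n^{\omega+1}$ & $n^3\log n$\\
$s = \Theta(n^2)$, $h = \Theta(n)$ & $n^\omega$ & $n^3$ & $n^{\omega+1}$ & $n^3$
\end{tabular}
\end{center}
The column for \cite{PS25} shows their general bound. Up to a logarithm, part (a) attains unconditionally what that bound would become if $\omega$ were $2$. The three earlier algorithms are deterministic and ours is not. In the last row we do not improve on $n^\omega$. By the reduction from rank in \cite{GR19}, doing so would give a faster algorithm for dense rank. Part (c) shows that, for probabilities, a faster rank algorithm is also all that is needed. Likewise the exponent $2$ in the first row cannot be lowered without a subquadratic algorithm for sparse rank.

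Our method belongs to black-box linear algebra, which goes back to Wiedemann \cite{Wie86}. It is known how to solve linear systems and compute rank in that setting \cite{KS91}, also in time sensitive to the rank (see \cite{CKL13}). Combined with the formula for marginals of Jozsa and Van den Nest \cite{JV14}, those tools would be enough for probabilities, up to logarithmic factors. They do not supply the sign of an amplitude, which is an Arf invariant \cite{Arf41}; see \cite{CFWX26} for this invariant in the setting of graph states. Lanczos methods over $\F_2$ are used in factoring \cite{Mon95}, and our plan of excluding breakdown by random preconditioning and Hankel determinants is that of Eberly and Kaltofen \cite{EK97}. The isotropy of our Krylov spaces is the analogue of a known property of skew-Hamiltonian matrices \cite{MW01}. The product $\tau(y)$ is a Bargmann invariant \cite{Bar64}, and such products have been used to track phases of fermionic Gaussian states \cite{BG17,DK23}. Recursion on the middle of a circuit is familiar from space-bounded simulation \cite{AC17}, where one sums over all $y$.

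What we add is a preconditioner that provably works for every alternating matrix over $\F_2$, the resulting black-box algorithm for Gauss sums, the recursion through a single midpoint, and a test for $p>0$ by the parity of a rank.

Section~\ref{sec:circuits} turns circuits into quadratic forms, and Section~\ref{sec:forms} collects the facts we need about those forms. Section~\ref{sec:main} proves parts (a) and (b) of Theorem~\ref{thm:main}, with consequences for solution counting and sampling. Section~\ref{sec:parity} proves part (c). Section~\ref{sec:conclusions} returns to the ``net-zero'' graphs of \cite{GR19} and lists open problems.

\section{Stabilizer Circuits and Their Quadratic Forms}\label{sec:circuits}

We use the usual gate matrices
\[
\gate{H} = \frac{1}{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\quad
\gate{S} = \begin{bmatrix}1&0\\0&i\end{bmatrix},\quad
\gate{X} = \begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
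\gate{Z} = \begin{bmatrix}1&0\\0&-1\end{bmatrix},
\]
with $\gate{CNOT}$ and $\gate{CZ}$ the controlled $\gate{X}$ and $\gate{Z}$. Call a stabilizer circuit \emph{real} if it has no $\gate{S}$ gate. Each gate of a real circuit $C$ is real and symmetric, so $C^{-1} = C^\top$ is the same circuit in reverse order. The following conversion is standard \cite{RG02}.

\begin{lemma}\label{lem:real}
From $C$ one can build in linear time a real circuit $C'$ with $n+1$ lines, at most $2s$ gates, and $h$ Hadamard gates, such that $\amp{z}{C}{x} = \amp{z,0}{C'}{x,0} + i\amp{z,1}{C'}{x,0}$ for all $x,z$. In particular, standard-basis measurements of the first $n$ lines have the same distribution in both circuits.
\end{lemma}

\begin{proof}
Encode $\psi_0+i\psi_1$, with $\psi_0,\psi_1$ real, as $\psi_0\otimes\ket0+\psi_1\otimes\ket1$. Real gates respect the encoding, and multiplication by $i$ becomes $\gate{XZ}$ on the new line. So an $\gate{S}$ gate on line $j$ becomes a $\gate{CZ}$ followed by a $\gate{CNOT}$, both from line $j$ to the new line.
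\end{proof}

Our matrices and forms will be stored as short programs.

\begin{definition}
An \emph{additive program} over $\F_2$ is a sequence of linear forms, each of which is $0$, a variable, or the sum of two earlier members. A matrix has \emph{cost} $L$ if it has at most $L$ rows and columns and its rows are given as members of an additive program of length at most $L$. A quadratic form has \emph{cost} $L$ if it is given as $Q(w) = (\mat{M}w)\cdot(\mat{M}'w)$, where $\mat{M}$ and $\mat{M}'$ have cost $L$. The \emph{Gauss sum} of a form in $m$ variables is
\[
\G(Q) = \sum_{w\in\F_2^m}(-1)^{Q(w)}.
\]
\end{definition}

\noindent
A matrix of cost $L$ can be applied to a vector over any extension of $\F_2$ in $O(L)$ operations. Its transpose has cost $O(L)$: traverse the program backwards, adding the weight held at each sum to the weights of its two summands. Sums, products, and block matrices formed from a constant number of such matrices also have cost $O(L)$.

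On binary arguments a linear form $\ell$ equals $\ell^2$, and this is how we include linear terms in a quadratic form. A product of two affine functions thus becomes at most three products of linear forms, plus a constant. A constant term only multiplies $\G$ by a known sign, which we carry along without further mention.

The first way to get a form from a circuit is the sum over paths \cite{DHH+05,RCG18}, as used in \cite{GR19}.

\begin{lemma}\label{lem:path}
For a real circuit $C$ and input $x$ one can build, in time $O(s+n)$, a form $Q$ and an affine map $\ell:\F_2^h\to\F_2^n$, both of cost $O(s+n)$, such that
\begin{equation}\label{eq:path}
C\ket{x} = 2^{-h/2}\sum_{y\in\F_2^h}(-1)^{Q(y)}\ket{\ell(y)}.
\end{equation}
If $C$ has only $\gate{H}$ and $\gate{CZ}$ gates, then each $\ell_j$ is a variable or a constant, and $Q$ is a list of at most $s$ monomials.
\end{lemma}

\begin{proof}
Start from $Q=0$ and $\ell=x$. For $\gate{H}$ on line $j$, take a new variable $y'$, add $\ell_jy'$ to $Q$, and replace $\ell_j$ by $y'$. For $\gate{Z}_j$ add $\ell_j$ to $Q$, and for $\gate{CZ}_{jk}$ add $\ell_j\ell_k$. For $\gate{X}_j$ add $1$ to $\ell_j$, and for $\gate{CNOT}_{j\to k}$ add $\ell_j$ to $\ell_k$. Each rule maintains (\ref{eq:path}) and lengthens the programs by $O(1)$.
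\end{proof}

The second way follows Pauli operators through the circuit. It forgets the global sign of $C$, but it needs only $n$ variables. For $a\in\F_2^n$ write $\gate{X}^a = \bigotimes_j\gate{X}^{a_j}$, and likewise $\gate{Z}^a$.

\begin{lemma}\label{lem:pauli}
For a real circuit $C$ one can build, in time $O(s+n)$, matrices $\mat{M},\mat{N}$ and a form $Q$, all of cost $O(s+n)$, such that for all $a,a'\in\F_2^n$,
\begin{align}
C\,\gate{Z}^a\,C^\top &= (-1)^{Q(a)}\,\gate{X}^{\mat{M}a}\gate{Z}^{\mat{N}a}, \label{eq:pauli}\\
Q(a+a')+Q(a)+Q(a') &= (\mat{N}a)\cdot(\mat{M}a'). \label{eq:paulipolar}
\end{align}
\end{lemma}

\begin{proof}
Conjugation by one gate changes $(-1)^\sigma\gate{X}^\xi\gate{Z}^\zeta$ as follows.
\begin{center}
\begin{tabular}{l|l|l}
gate & added to $\sigma$ & change to $\xi,\zeta$\\ \hline
$\gate{H}_j$ & $\xi_j\zeta_j$ & exchange $\xi_j$ and $\zeta_j$\\
$\gate{X}_j$ & $\zeta_j$ & none\\
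$\gate{Z}_j$ & $\xi_j$ & none\\
$\gate{CZ}_{jk}$ & $\xi_j\xi_k$ & add $\xi_k$ to $\zeta_j$, and $\xi_j$ to $\zeta_k$\\
$\gate{CNOT}_{j\to k}$ & $0$ & add $\xi_j$ to $\xi_k$, and $\zeta_k$ to $\zeta_j$
\end{tabular}
\end{center}
Starting from $(\sigma,\xi,\zeta) = (0,0,a)$ gives the programs for (\ref{eq:pauli}). For (\ref{eq:paulipolar}), conjugate the identity $\gate{Z}^a\gate{Z}^{a'} = \gate{Z}^{a+a'}$ by $C$ and move $\gate{Z}^{\mat{N}a}$ past $\gate{X}^{\mat{M}a'}$.
\end{proof}

\section{Properties of Quadratic Forms Over Extensions of $\F_2$}\label{sec:forms}

Let $Q$ be a quadratic form in $m$ variables with coefficients in $\F_2$. Its \emph{polar form} is
\[
B(w,w') = Q(w+w')+Q(w)+Q(w') = w^\top\mat{B}w'.
\]
The matrix $\mat{B}$ is \emph{alternating}, that is, symmetric with zero diagonal, and adding linear terms to $Q$ leaves it unchanged. Its rank is an even number $2g$, which we call the \emph{rank} of $Q$. If $Q(w) = (\mat{M}w)\cdot(\mat{M}'w)$ has cost $L$, then $\mat{B} = \mat{M}^\top\mat{M}'+\mat{M}'^\top\mat{M}$ has cost $O(L)$.

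Throughout, $K$ is a finite extension of $\F_2$ of \emph{odd} degree, so that the trace $\Tr:K\to\F_2$ is the identity on $\F_2$. We evaluate $Q$ and $B$ on $K^m$ as polynomials.

\begin{definition}
A \emph{symplectic system} is a sequence of pairs $e_j,f_j\in K^m$ with $B(e_i,e_j) = B(f_i,f_j) = 0$ and $B(e_i,f_j) = \delta_{ij}$ for all $i,j$. It is \emph{complete} if it has $g$ pairs.
\end{definition}

\noindent
The Gram matrix of a symplectic system is nonsingular, so there are never more than $g$ pairs. By the normal form for alternating matrices \cite{Alb38}, a complete system exists already over $\F_2$. The next lemma is classical \cite{Arf41}. We prove it because we need to read a sign over $\F_2$ from a system over $K$.

\begin{lemma}\label{lem:arf}
Let $(e_j,f_j)_{0\leq j<g}$ be a complete symplectic system over $K$.
\begin{itemize}
\item[(a)] The map $\pi(w) = w+\sum_j\bigl(B(w,f_j)e_j+B(w,e_j)f_j\bigr)$ is a projection of $K^m$ onto the kernel of $\mat{B}$ in $K^m$.
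\item[(b)] If $Q(k)=1$ for some binary $k\in\ker\mat{B}$, then $\G(Q)=0$, and $Q(\pi(w))=0$ for only a $1/|K|$ fraction of $w\in K^m$.
\item[(c)] Otherwise $Q(\pi(w))=0$ for all $w$, and
\[
\G(Q) = (-1)^\varepsilon\,2^{m-g},\qquad\text{where}\quad \varepsilon = \Tr\sum_j Q(e_j)Q(f_j).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The span $W$ of the system has dimension $2g$ and meets the kernel only in $0$. So $K^m$ is the direct sum of $W$ and the kernel. The map $\pi$ sends each $e_j$ and $f_j$ to $0$ and fixes the kernel pointwise.

(b) We have $Q(w+k) = Q(w)+1$, so the terms of $\G(Q)$ cancel in pairs. The kernel over $K$ has a basis of binary vectors $k_i$, and $Q(\sum_i a_ik_i) = (\sum_i a_iQ(k_i))^2$. In the present case this is the square of a nonzero linear form.

(c) The same formula shows that $Q$ vanishes on the kernel over $K$. For $a,b\in K$ we have $\Tr(a\alpha^2) = \Tr(\sqrt{a}\,\alpha)$. Hence in the following sum, summing over $\alpha$ forces $\beta = \sqrt a$:
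\[
\sum_{\alpha,\beta\in K}(-1)^{\Tr(a\alpha^2+\alpha\beta+b\beta^2)} = |K|\,(-1)^{\Tr(ab)}.
\]
Multiplying over the $g$ pairs and the kernel gives
\begin{equation}\label{eq:bigsum}
\sum_{w\in K^m}(-1)^{\Tr Q(w)} = (-1)^\varepsilon\,|K|^{m-g}.
\end{equation}
So $\varepsilon$ is the same for all complete systems over $K$. Take a binary one. As $\Tr$ is the identity on $\F_2$, this system gives the same $\varepsilon$ over $\F_2$ as over $K$. Now apply (\ref{eq:bigsum}) with $\F_2$ in place of $K$.
\end{proof}

For example, the triangle form $w_1w_2+w_1w_3+w_2w_3$ takes the value $1$ at the kernel vector $(1,1,1)$, so its Gauss sum is $0$. The form $w_1^2+w_1w_2+w_2^2$ has $\varepsilon = \Tr(1) = 1$ and Gauss sum $-2$. Over $\F_4$ we would have $\Tr(1)=0$ and lose the sign, which is why the degree must be odd.

Passing to a large field costs only a constant factor on our machine.

\begin{lemma}\label{lem:field}
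Fix $c$, and let words have $\Theta(\log N)$ bits. In time and space $O(N)$, with error at most $N^{-c}$, one can set up a field $K$ of odd degree over $\F_2$ with $|K|\geq N^c$ in which arithmetic, $\Tr$, and drawing a random element take $O(1)$ time.
\end{lemma}

\begin{proof}
We may assume $N$ is large. Let $b$ be the largest odd number with $2^b\leq N^{1/3}$, and tabulate products, inverses, and traces in $\F_{2^b}$. Let $K$ be an extension of $\F_{2^b}$ whose degree is a large enough odd constant. The two irreducible polynomials needed are found in randomized time polylogarithmic in $N$ \cite{Rab80}. Each operation in $K$ is then linear algebra of constant size over $\F_{2^b}$.
\end{proof}

\section{Main Results}\label{sec:main}

Let $\mat{B}$ be an alternating $m\times m$ matrix over $\F_2$ of rank $2g$. For a vector $d$ define
\[
\mat{J} = dd^\top+\mathrm{diag}(d_1^2,\dots,d_m^2),\qquad \mat{T} = \mat{J}\mat{B}.
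\]
The matrix $\mat{J}$ is alternating and can be applied to a vector in $O(m)$ operations. For all vectors $w,w'$ and integers $k\geq0$,
\begin{equation}\label{eq:adjoint}
B(\mat{T}w,w') = B(w,\mat{T}w'),\qquad B(w,\mat{T}^kw) = 0.
\end{equation}
Both sides of the first identity equal $w^\top\mat{B}\mat{J}\mat{B}w'$. For the second, put $t = \mat{T}^{\lfloor k/2\rfloor}w$. The value is $t^\top\mat{B}t$ for even $k$ and $(\mat{B}t)^\top\mat{J}(\mat{B}t)$ for odd $k$, and both vanish.

Given $d,u,v\in K^m$, the \emph{iteration} starts with $u_{-1}=v_{-1}=0$, $u_0=u$, and $v_0=v$. In round $j=0,1,2,\dots$ it does the following:
\begin{enumerate}
\item Compute $\gamma_j = B(u_j,v_j)$. Stop if $\gamma_j=0$. Otherwise emit $(e_j,f_j) = (u_j,\,v_j/\gamma_j)$.
\item Put $\alpha_j = B(\mat{T}u_j,v_j)/\gamma_j$ and $\beta_j = \gamma_j/\gamma_{j-1}$, with $\beta_0=0$.
\item Put $u_{j+1} = \mat{T}u_j+\alpha_ju_j+\beta_ju_{j-1}$ and $v_{j+1} = \mat{T}v_j+\alpha_jv_j+\beta_jv_{j-1}$.
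\end{enumerate}

\noindent
The danger is that it stops too soon. This is governed by the Hankel determinants
\[
\Delta_j(d,u,v) = \det\bigl[B(u,\mat{T}^{a+b}v)\bigr]_{0\leq a,b<j}.
\]
Three lemmas show that early stopping is rare. We prove them in the appendix.

\begin{lemma}\label{lem:lanczos}
The emitted pairs always form a symplectic system. It is complete if $\Delta_1,\dots,\Delta_g$ are all nonzero at $(d,u,v)$.
\end{lemma}

\begin{lemma}\label{lem:separable}
Let $d_1,\dots,d_m$ be indeterminates. Over the algebraic closure of $\F_2(d_1,\dots,d_m)$, the matrix $\mat{T}$ has exactly $g$ distinct nonzero eigenvalues, each of algebraic multiplicity two.
\end{lemma}

\begin{lemma}\label{lem:hankel}
For $1\leq j\leq g$, the polynomial $\Delta_j\in\F_2[d,u,v]$ is nonzero and has degree $2j^2$. Hence for uniformly random $d,u,v\in K^m$ the iteration emits a complete system with probability at least $1-m^3/|K|$.
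\end{lemma}

They give our theorem about quadratic forms. Its part (b) is a known kind of result \cite{Wie86,KS91}, which we derive from the same iteration because part (c) needs it.

\begin{theorem}\label{thm:gauss}
Let $Q$ be a form in $m$ variables of cost $L$ and rank $2g$. Each task below can be done in the stated number of word operations and operations in $K$, storing $O(L)$ words and field elements. The output is as specified conditioned on an event of probability $1-O(L^3/|K|)$.
\begin{itemize}
\item[(a)] Compute $g$ and $\G(Q)$, in $O((g+1)L)$ operations.
\item[(b)] Given a matrix $\mat{M}$ of cost $L$ and a binary vector $b$, output a uniformly random binary solution of $\mat{M}w=b$ or report that there is none, in $O((1+\rank\mat{M})L)$ operations.
\item[(c)] Given a $k\times m$ matrix $\mat{P}$ of cost $L$, put $Q_y(w) = Q(w)+y\cdot\mat{P}w$. Output a uniformly random member of $Y = \{y\in\F_2^k:\G(Q_y)\neq0\}$ or report that $Y$ is empty, in $O(mL)$ operations.
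\end{itemize}
\end{theorem}

\begin{proof}
A round of the iteration takes $O(L)$ operations, and there are at most $g+1$ rounds by Lemma~\ref{lem:lanczos}. We condition on the emitted system being complete, using Lemma~\ref{lem:hankel}. Every sum over $j$ below is accumulated as the pairs appear, so the system is never stored.

(a) Draw $w\in K^m$ independently of $d,u,v$. Accumulate $\pi(w)$ and $\sum_jQ(e_j)Q(f_j)$, and count the pairs. Output $0$ if $Q(\pi(w))\neq0$, and $(-1)^\varepsilon2^{m-g}$ otherwise. By Lemma~\ref{lem:arf} this adds at most $1/|K|$ to the error.

(b) Run the iteration for the form $w'\cdot\mat{M}w$, whose polar matrix
\[
\widehat{\mat{B}} = \begin{bmatrix}0&\mat{M}^\top\\ \mat{M}&0\end{bmatrix}
\]
has rank $2\rank\mat{M}$. It suffices to solve $\widehat{\mat{B}}t = \hat b$, where $\hat b = (0,b)$. If $t_0$ is a solution, then by Lemma~\ref{lem:arf}(a) so is
\[
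t_0+\pi(t_0) = \sum_j\bigl((\hat b\cdot f_j)e_j+(\hat b\cdot e_j)f_j\bigr),
\]
and we can compute the right side without knowing $t_0$. Since $\widehat{\mat{B}}$ and $\hat b$ are binary, applying $\Tr$ to each coordinate gives a binary solution. Let $\sigma(b)$ be its first block. For a fixed complete system, $\sigma$ is an $\F_2$-linear map with $\mat{M}\sigma(b)=b$ for every $b$ in the column space of $\mat{M}$. So $w\mapsto w+\sigma(\mat{M}w)$ is a projection onto $\ker\mat{M}$. Draw a uniform binary $w_1$ and compute $w_1+\sigma(b+\mat{M}w_1)$. If there is any solution, this is a uniform one. One multiplication by $\mat{M}$ tells which case holds.

(c) Consider the form $Q^*(w) = Q(w)+\sum_jB(w,e_j)B(w,f_j)$ over $K$. The polar form of the sum over $j$ is $B(w+\pi(w),w') = B(w,w')$. So $Q^*$ has polar form zero, which means that $Q^*(w) = \sum_ic_iw_i^2$. Evaluating at the $i$th unit vector $\delta_i$ gives
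\[
c_i = Q(\delta_i)+\sum_j(\mat{B}e_j)_i(\mat{B}f_j)_i.
\]
All the $c_i$ are found in $O(mL)$ operations. Put $t_i = \Tr c_i$. For binary $w\in\ker\mat{B}$ we have $Q(w) = Q^*(w) = \sum_ic_iw_i$, and taking traces gives $Q(w) = t\cdot w$.

Every $Q_y$ has polar matrix $\mat{B}$. By Lemma~\ref{lem:arf}, $y\in Y$ exactly when $t+\mat{P}^\top y$ is orthogonal to $\ker\mat{B}$, that is, when it lies in the column space of $\mat{B}$. So $Y$ is the projection to $y$ of the solution set of
\[
\mat{B}w+\mat{P}^\top y = t.
\]
This system has $m$ equations and cost $O(L)$, so (b) solves it in $O(mL)$ operations. The projection of a uniform solution is uniform on $Y$.
\end{proof}

This already improves the bounds of \cite{GR19} for solution counting and for graph states when the input is sparse or has low rank.

\begin{corollary}\label{cor:counting}
Each of the following is computable in time $O((m+t)(r+1))$, with error at most $(m+t)^{-c}$ for any fixed $c$:
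\begin{itemize}
\item[(a)] the number of zeros of a quadratic form over $\F_2$ with $m$ variables, $t$ terms, and rank $r$;
\item[(b)] the sum $\sum_{w\in\{0,1\}^m}i^{w^\top\mat{A}w}$, for a symmetric matrix $\mat{A}$ over $\Z_4$ with $t$ nonzero entries whose reduction modulo $2$ has rank $r$.
\end{itemize}
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:field} with $N=m+t$. In (a) the count is $(2^m+\G(Q))/2$. In (b), let $D$ be the set of positions where the diagonal of $\mat{A}$ is odd, with indicator vector $1_D$. Then $w^\top\mat{A}w \equiv \sum_{j\in D}w_j+2Q_0(w) \pmod 4$ for a form $Q_0$ over $\F_2$ with at most $t$ terms. Put $Q = Q_0+\sum_{j<k;\ j,k\in D}w_jw_k$. Using prefix sums, $Q$ has cost $O(m+t)$. Its polar matrix is $\mat{A}+1_D1_D^\top$ modulo $2$, which has rank at most $r+1$. Since $i^a = i^{a\bmod2}(-1)^{\binom a2}$, the sum in (b) equals
\[
\tfrac{1+i}{2}\,\G(Q)+\tfrac{1-i}{2}\,\G(Q+1_D\cdot w).
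\]
Apply Theorem~\ref{thm:gauss}(a).
\end{proof}

With Lemma~\ref{lem:path}, Theorem~\ref{thm:gauss}(a) yields amplitudes in time $O((s+n)(h+1))$. To replace $h$ by $n$ we need the product of three overlaps from the introduction.

\begin{lemma}\label{lem:triple}
Let $C=C_2C_1$ be a real circuit and let $x,z\in\{0,1\}^n$. In time $O(s+n)$ one can build a form $F$ in $3n$ variables $w$ and an $n\times3n$ matrix $\mat{P}$, both of cost $O(s+n)$, such that for every $y\in\{0,1\}^n$,
\[
\tau(y) := \amp{z}{C_2}{y}\amp{y}{C_1}{x}\amp{z}{C}{x} = 2^{-3n}\,\G\bigl(F(w)+y\cdot\mat{P}w\bigr).
\]
Moreover, $\amp{z}{C}{x}\neq0$ if and only if $\tau(y)\neq0$ for some $y$.
\end{lemma}

\begin{proof}
Put $\ket\psi = C_1\ket x$ and $\ket\phi = C_2^\top\ket z$. These vectors are real, so $\tau(y) = \braket{y|\psi}\braket{\psi|\phi}\braket{\phi|y}$. Expand $\ket x\bra x = 2^{-n}\sum_a(-1)^{x\cdot a}\gate{Z}^a$, and likewise $\ket z\bra z$. Apply Lemma~\ref{lem:pauli} to $C_1$ and to $C_2^\top$, absorbing the linear terms into the forms. This gives
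\[
\ket\psi\bra\psi = 2^{-n}\sum_a(-1)^{Q_1(a)}\gate{Z}^{\mat{N}_1a}\gate{X}^{\mat{M}_1a},\qquad
\ket\phi\bra\phi = 2^{-n}\sum_b(-1)^{Q_2(b)}\gate{X}^{\mat{M}_2b}\gate{Z}^{\mat{N}_2b},
\]
where we have transposed the first identity, whose left side is symmetric. The number
\[
\amp{y}{\gate{Z}^{\mat{N}_1a}\gate{X}^{\mat{M}_1a+\mat{M}_2b}\gate{Z}^{\mat{N}_2b}}{y}
\]
is $(-1)^{y\cdot(\mat{N}_1a+\mat{N}_2b)}$ if $\mat{M}_1a=\mat{M}_2b$, and is $0$ otherwise. The indicator of that condition is $2^{-n}\sum_c(-1)^{c\cdot(\mat{M}_1a+\mat{M}_2b)}$. So with $w=(a,b,c)$ we take
\[
F(w) = Q_1(a)+Q_2(b)+c\cdot(\mat{M}_1a+\mat{M}_2b),\qquad \mat{P}w = \mat{N}_1a+\mat{N}_2b.
\]
The last claim holds because $\amp{z}{C}{x}$ is a factor of $\tau(y)$ and $\sum_y\tau(y) = \amp{z}{C}{x}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
By Lemma~\ref{lem:real} we may assume that $C$ is real; this changes the bounds only by constant factors. Set up $K$ once by Lemma~\ref{lem:field}, with $N=s+n$. We will invoke Theorem~\ref{thm:gauss} at most $O(N)$ times, always with $L=O(N)$. So these calls have total error $O(N^4/|K|)$, which can be made smaller than any fixed inverse power of $N$.

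(a) Suppose first that $h\leq n$. By Lemma~\ref{lem:path},
\[
\amp{z}{C}{x} = 2^{-h/2-n}\,\G\bigl(Q(y)+c\cdot(\ell(y)+z)\bigr),
\]
with variables $y\in\F_2^h$ and $c\in\F_2^n$. Every nonzero entry of the polar matrix lies in one of the $h$ rows or $h$ columns indexed by $y$, so the rank is at most $2h$. Theorem~\ref{thm:gauss}(a) takes time $O((s+n)(h+1))$.

If $h>n$, write $C=C_2C_1$ with $\lceil h/2\rceil$ Hadamard gates in $C_1$. Apply Theorem~\ref{thm:gauss}(c) to the $F$ and $\mat{P}$ of Lemma~\ref{lem:triple}. If $Y$ is empty, the amplitude is $0$. Otherwise we get $y$ with $\tau(y)\neq0$, and we compute $\tau(y)$ by Theorem~\ref{thm:gauss}(a). These steps take time $O(n(s+n))$. All three factors of $\tau(y)$ are nonzero, so two recursive calls give
\[
\amp{z}{C}{x} = \frac{\tau(y)}{\amp{z}{C_2}{y}\,\amp{y}{C_1}{x}}.
\]
Each nonzero number that arises has the form $\pm2^{k/2}$ with $|k|=O(n)$, and we store its sign and $k$.

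When $h>n$ the recursion has at most $1+\lceil\log_2(h/n)\rceil$ levels. Every subcircuit in it has at least $n/2$ Hadamard gates. So a subcircuit with $s'$ gates costs $O(n(s'+n)) = O(ns')$ apart from its recursive calls, and this includes the base case. The subcircuits on one level are disjoint, so each level costs $O(ns)$. A pending call keeps $O(n)$ words, for a total of $O(n\log(2h/n)) = O(s)$, and the $O(s+n)$ words of workspace are reused. Finally, $n\log(1+h/n)$ is $\Theta(h)$ for $h\leq n$ and $\Theta(n\log(2h/n))$ for $h>n$.

(b) We start as in \cite{JV14}. Let $\Lambda$ be the set of $k$ measured lines and $z\in\F_2^\Lambda$ the outcome. Its projector is $2^{-k}\sum_{a\in\F_2^\Lambda}(-1)^{z\cdot a}\gate{Z}^a$. Apply Lemma~\ref{lem:pauli} to $C^\top$ and restrict $\mat{M},\mat{N},Q$ to vectors $a$ supported on $\Lambda$. With $Q_z(a) = Q(a)+x\cdot\mat{N}a+z\cdot a$ we get
\begin{equation}\label{eq:prob}
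p = 2^{-k}\sum_{a\in\ker\mat{M}}(-1)^{Q_z(a)} = 2^{-k-n}\,\G\bigl(Q_z(a)+c\cdot\mat{M}a\bigr),
\end{equation}
where $c$ ranges over $\F_2^n$. By (\ref{eq:paulipolar}), $Q_z$ is linear on $\ker\mat{M}$. So for every $z$ the probability is $0$ or $2^{-\rank\mat{M}}$, and the entropy is $r=\rank\mat{M}$. Clearly $r\leq k$, and $r\leq h$ because (\ref{eq:path}) has $2^h$ terms.

The polar form for the Gauss sum in (\ref{eq:prob}), at $(a',c')$ and $(a,c)$, is
\[
(\mat{N}a'+c')\cdot\mat{M}a+c\cdot\mat{M}a'.
\]
It vanishes for all $(a',c')$ exactly when $\mat{M}a=0$ and $\mat{M}^\top c=0$. Its rank is therefore $2r$, and Theorem~\ref{thm:gauss}(a) takes time $O((s+n)(r+1))$.
\end{proof}

Equation (\ref{eq:prob}) has two more consequences.

\begin{corollary}\label{cor:sampling}
Let $C$ be a stabilizer circuit with a standard-basis input.
\begin{itemize}
\item[(a)] For $0<\epsilon\leq1/2$, any probability $p$ as in Theorem~\ref{thm:main}(b) can be approximated within additive error $\epsilon$, with high probability, in time $O((s+n)\log(1/\epsilon))$.
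\item[(b)] In time $O(n(s+n))$ one can sample the output of $C$ conditioned on given values of any set of output qubits, or report that those values have probability $0$. The error in total variation distance is at most $(s+n)^{-c}$, for any fixed $c$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) If the iteration emits more than $\log_2(1/\epsilon)$ pairs, then $p\leq2^{-r}<\epsilon$, and we stop and answer $0$.

(b) Let $\Lambda$ consist of all lines of the original circuit, and let $y$ be the part of $z$ that is not given. The form in (\ref{eq:prob}) has $O(n)$ variables and depends on $y$ only through the term $z\cdot a$. The conditional distribution is uniform on the $y$ with nonzero Gauss sum. Apply Theorem~\ref{thm:gauss}(c).
\end{proof}

\noindent
In particular, single-qubit Pauli measurements on an $n$-vertex graph state of bounded degree can be sampled in time $O(n^2)$ with inverse-polynomial error. Gosset et al.\ \cite{GGKS20} gave an $O(n^\omega)$ algorithm and asked whether it can be improved for such graphs.

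\section{Rank Parity and the Reduction Without a Promise}\label{sec:parity}

One rank computation tells the value of $p$ if it is positive. By Lemma~\ref{lem:arf}, what remains is to decide whether a quadratic form vanishes on the kernel of its polar matrix. A rank oracle does not hand us vectors of that kernel, so we will test the form there without finding any. First we need $p$ as the Gauss sum of an explicit form.

\begin{lemma}\label{lem:explicit}
Let $C$ have only $\gate{H}$, $\gate{S}$, and $\gate{CZ}$ gates, and let $p$ be as in Theorem~\ref{thm:main}(b). In time $O(s+n)$ one can list the $O(s+n)$ monomials of a form $F$ in $O(h+n)$ variables, and compute an integer $e$, such that $p = 2^{-e}|\G(F)|$.
\end{lemma}

\begin{proof}
The Hadamard gates cut the lines into $h+n$ segments. Since $\gate{S}$ commutes with $\gate{CZ}$ and $\gate{S}^4$ is the identity, we may leave at most three $\gate{S}$ gates on each segment. Apply Lemma~\ref{lem:real}, and replace each $\gate{CNOT}$ by a $\gate{CZ}$ between two Hadamard gates on its target. The result has $n'=n+1$ lines and $O(s)$ gates, all of them $\gate{H}$ or $\gate{CZ}$, including $h'=O(h+n)$ Hadamard gates. Take $Q$ and $\ell$ from Lemma~\ref{lem:path}. Summing squared amplitudes over the strings that agree with $z$ on the measured set $\Lambda$ gives $p = 2^{-h'-n'-|\Lambda|}\G(F)$, where
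\[
F(y,y',c,c') = Q(y)+Q(y')+c\cdot(\ell(y)+\ell(y'))+c'\cdot(\ell(y)_\Lambda+z).
\]
Dropping the constant term changes at most the sign of $\G(F)$.
\end{proof}

The next identity is a special case of a formula of Marsaglia and Styan \cite{MS74}.

\begin{lemma}\label{lem:border}
Let $\mat{U}$ be square, let $\mat{A}$ have as many columns as $\mat{U}$, and let the columns of $\mat{V}$ be a basis of $\ker\mat{A}$. Then
\[
\rank\begin{bmatrix}\mat{U}&\mat{A}^\top\\ \mat{A}&0\end{bmatrix} = 2\rank\mat{A}+\rank(\mat{V}^\top\mat{U}\mat{V}).
\]
\end{lemma}

\begin{proof}
Neither side changes if we replace $(\mat{U},\mat{A})$ by $(\mat{E}^\top\mat{U}\mat{E},\,\mat{E}'\mat{A}\mat{E})$ with $\mat{E},\mat{E}'$ invertible. So we may assume that $\mat{A}$ is an identity block padded with zeros. The identity blocks in $\mat{A}$ and $\mat{A}^\top$ then eliminate all of $\mat{U}$ except its block on the kernel coordinates.
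\end{proof}

Write $F(w) = w^\top\mat{U}w$ with $\mat{U}$ an $m\times m$ matrix, so that $\mat{B} = \mat{U}+\mat{U}^\top$, and let $k=\dim\ker\mat{B}$. We use hashing, in the manner of Valiant and Vazirani \cite{VV86}, to cut the kernel down to one dimension. Draw a uniform $(k+1)\times m$ Toeplitz matrix $\mat{R}$ over $\F_2$ and an independent uniform $b\in\F_2^{k+1}$. Form
\[
\mat{A} = \begin{bmatrix}\mat{B}&0\\ \mat{R}&b\end{bmatrix},\qquad
\mat{U}' = \begin{bmatrix}\mat{U}&0\\0&0\end{bmatrix},\qquad
\mat{W} = \begin{bmatrix}\mat{U}'&\mat{A}^\top\\ \mat{A}&0\end{bmatrix},
\]
where $\mat{U}'$ has order $m+1$. The order of $\mat{W}$ is at most $3m+2$.

\begin{lemma}\label{lem:parity}
If $\G(F)\neq0$, then $\rank\mat{W}$ is even. If $\G(F)=0$, then $\rank\mat{W}$ is odd with probability more than $1/8$.
\end{lemma}

\begin{proof}
The kernel of $\mat{A}$ consists of the pairs $(w,\lambda)$ with $w\in\ker\mat{B}$ and $\mat{R}w=\lambda b$. By Lemma~\ref{lem:border}, $\rank\mat{W}$ has the same parity as the rank of the bilinear form $w^\top\mat{U}w'$ on this space. If $\G(F)\neq0$, then $w^\top\mat{U}w=0$ throughout $\ker\mat{B}$ by Lemma~\ref{lem:arf}. The restricted bilinear form is then alternating, so its rank is even.

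If $\G(F)=0$, then $F$ is a nonzero linear function on $\ker\mat{B}$, and it equals $1$ at $2^{k-1}$ points there. For fixed $w\neq0$ the vector $\mat{R}w$ is uniform: through the first nonzero coordinate of $w$, each entry of $\mat{R}w$ involves a diagonal of $\mat{R}$ that the earlier entries do not. So $\mat{R}$ is injective on $\ker\mat{B}$ with probability at least $1-(2^k-1)/2^{k+1}>1/2$. Given this, with probability $2^{k-1}/2^{k+1}=1/4$ we have $b=\mat{R}w_0$ for some $w_0\in\ker\mat{B}$ with $F(w_0)=1$. In that event $\ker\mat{A}$ is spanned by $(w_0,1)$, and the restricted form has rank $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take $F$ and $e$ from Lemma~\ref{lem:explicit}. One call to the oracle gives $2g=\rank\mat{B}$, and hence $k$. Ask for the ranks of $t$ independent choices of $\mat{W}$. Output $0$ if any of them is odd, and $2^{m-g-e}$ otherwise. By Lemmas~\ref{lem:arf} and~\ref{lem:parity}, the answer is correct if $p>0$, and is wrong with probability at most $(7/8)^t$ if $p=0$. For constant $t$, writing the matrices takes time $O(s+m^2)$, and $m=O(h+n)$.

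For the sparse reduction, first express each $\gate{X}$, $\gate{Z}$, and $\gate{CNOT}$ by a constant number of $\gate{H}$, $\gate{S}$, and $\gate{CZ}$ gates. Then $\mat{U}$ and $\mat{B}$ have $O(s+n)$ rows and nonzero entries, and only $\mat{R}$ is dense. The entries of $\mat{R}w$ are coefficients in the product of a fixed polynomial with the polynomial whose coefficients are $w$. Polynomials of degree $O(m)$ over $\F_2$ are multiplied by a bilinear algorithm with $O(m\log m\log\log m)$ operations \cite{CK91}. Fixing one factor gives, in time $\Ot(m)$, an additive program for $\mat{R}$ of length $\Ot(m)$.

Give each step of that program a new unknown and a defining equation with at most three terms, and express $\mat{R}w=\lambda b$ through the new unknowns. Let $\mat{A}$ be the matrix of the enlarged system, and pad $\mat{U}'$ with zeros. The new unknowns are determined by $w$, so the new kernel is isomorphic to the old one and carries the same bilinear form. Thus Lemma~\ref{lem:parity} still holds, and $\mat{W}$ now has $\Ot(s+n)$ nonzero entries.
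\end{proof}

The converse reduction is that of \cite{GR19}. For an $n\times n$ matrix $\mat{A}_0$ with $t$ nonzero entries, the graph-state circuit of its bipartite graph has $2n$ lines, $4n$ Hadamard gates, and $t$ gates $\gate{CZ}$. On input and output $0^{2n}$ it gives $p=4^{-\rank\mat{A}_0}$. Together with part (c) this proves:

\begin{corollary}\label{cor:equiv}
The following hold for bounded-error randomized algorithms.
\begin{itemize}
\item[(a)] For $\alpha\geq2$, the rank of $n\times n$ matrices over $\F_2$ is computable in time $O(n^\alpha)$ if and only if $p$ is computable in time $O(n^\alpha)$ for $\{\gate{H},\gate{S},\gate{CZ}\}$-circuits with $h=O(n)$ and $s=O(n^2)$.
\item[(b)] For $\alpha\geq1$, the rank of matrices over $\F_2$ given as lists of $t$ nonzero entries is computable in time $\Ot(t^\alpha)$ if and only if $p$ is computable in time $\Ot((s+n)^\alpha)$ for all stabilizer circuits.
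\end{itemize}
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

A tableau is updated in $O(n)$ time per gate, and earlier general methods paid a further factor of $n$ or $n^{\omega-2}$ to keep the phase. For $s\geq n$, Theorem~\ref{thm:main}(a) can be read this way:

\begin{center}
\fbox{\begin{minipage}{5.4in}\centering
With randomization, an exact amplitude of a stabilizer circuit costs at most a logarithmic factor more than the $O(ns)$ steps of carrying a tableau through it.
\end{minipage}}
\end{center}

\noindent
The algorithm uses only passes through the circuit and arithmetic on vectors, so it involves none of the large constants of fast matrix multiplication.

Guan and Regan phrased the test for $p=0$ in terms of graphs. A graph, with loops allowed, is \emph{net-zero} if the form $\sum_{ij\in E}w_iw_j$ has Gauss sum $0$. They observed that their promise could be dropped if net-zero graphs were recognizable in time $O(n^2)$. It turns out that this hypothesis would put rank itself in randomized time $\Ot(n^2)$.

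\begin{proposition}
Recognizing net-zero graphs with $O(n)$ nodes, loops allowed, and computing the rank of matrices of order $O(n)$ over $\F_2$ reduce to each other, with bounded error, in time $\Ot(n^2)$ and with polylogarithmically many queries.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:parity} reduces recognition to rank. In the other direction, the form $w'\cdot(\mat{A}w+b)$ is that of a bipartite graph with loops added, and this graph is net-zero exactly when $\mat{A}w=b$ has no solution. If $\mat{A}$ lacks full row rank, a random $b$ gives no solution with probability at least $1/2$. So $O(\log n)$ queries test for full row rank with error $1/n$. To test whether an $n\times n$ matrix has rank at least $n-j$, append $j$ random columns. If it does, the result has full row rank with probability at least $\prod_{i\geq1}(1-2^{-i})>1/4$. If it does not, the result never has full row rank. Repeat this $O(\log n)$ times, and find the rank by binary search on $j$.
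\end{proof}

Several problems remain open.
\begin{itemize}
\item Can the bounds in Theorem~\ref{thm:main} be met deterministically, or with zero error?
\item Does the sign of an amplitude reduce to rank? Corollary~\ref{cor:equiv} concerns only probabilities. We also leave open the question, raised by \cite{GR19}, of reducing matrix multiplication to strong simulation.
\item If a real circuit maps $\ket{0^n}$ to $\pm\ket{0^n}$, then Theorem~\ref{thm:main}(b) confirms this in time $O(s+n)$. Can the sign be found substantially faster than by Theorem~\ref{thm:main}(a)?
\end{itemize}

\appendix
\section{Appendix: Proofs of the Lemmas on the Iteration}

\begin{proof}[Proof of Lemma~\ref{lem:lanczos}]
Define monic polynomials by $p_0=1$ and $p_{j+1} = (\lambda+\alpha_j)p_j+\beta_jp_{j-1}$, with $p_{-1}=0$. Then $\deg p_j=j$, $u_j=p_j(\mat{T})u$, and $v_j=p_j(\mat{T})v$. By (\ref{eq:adjoint}),
\[
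B(u_i,u_j) = B(u,(p_ip_j)(\mat{T})u) = 0,
\]
and likewise $B(v_i,v_j)=0$. For polynomials $q,q'\in K[\lambda]$ put
\[
(q,q') = B(q(\mat{T})u,\,q'(\mat{T})v) = B(u,(qq')(\mat{T})v).
\]
This pairing is symmetric, it satisfies $(\lambda q,q') = (q,\lambda q')$, and $\gamma_j=(p_j,p_j)$.

We show by induction that each $p_j$ reached is orthogonal to all polynomials of smaller degree. Assume this for $p_0,\dots,p_j$. The choice of $\alpha_j$ gives $(p_{j+1},p_j) = (\lambda p_j,p_j)+\alpha_j\gamma_j = 0$. For $j\geq1$ the polynomial $\lambda p_{j-1}$ is monic of degree $j$, so
\[
(p_{j+1},p_{j-1}) = (p_j,\lambda p_{j-1})+\beta_j\gamma_{j-1} = \gamma_j+\gamma_j = 0.
\]
For $i<j-1$ we have $(p_{j+1},p_i) = (p_j,\lambda p_i) = 0$, since $\lambda p_i$ has degree less than $j$. This completes the induction. Thus $B(u_i,v_j)=0$ for $i\neq j$, and the emitted pairs form a symplectic system.

Suppose round $j$ is reached. The change of basis from $1,\lambda,\dots,\lambda^j$ to $p_0,\dots,p_j$ is triangular with unit diagonal. Comparing Gram determinants gives $\Delta_{j+1} = \gamma_0\gamma_1\cdots\gamma_j$. If $\Delta_1,\dots,\Delta_g$ are nonzero, the iteration therefore does not stop in any round $j<g$.
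\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:separable}]
Expanding in principal minors and applying the Cauchy--Binet formula gives
\[
\det(\mat{I}+\lambda\mat{J}\mat{B}) = \sum_{|S|=|S'|}\lambda^{|S|}\det\mat{J}_{S,S'}\,\det\mat{B}_{S',S},
\]
where $S,S'\subseteq\{1,\dots,m\}$. Both matrices are symmetric, so for $S\neq S'$ the terms for $(S,S')$ and $(S',S)$ are equal and cancel. Each $\det\mat{B}_{S,S}$ is $0$ or $1$, and it is $0$ when $|S|$ is odd. Also $\mat{J}_{S,S} = \mat{D}(\mat{I}+\mathbf{1}\mathbf{1}^\top)\mat{D}$ with $\mat{D}=\mathrm{diag}(d_i:i\in S)$. Its determinant is $(1+|S|)\prod_{i\in S}d_i^2$, which is $\prod_{i\in S}d_i^2$ for even $|S|$. Since squaring is additive in characteristic two,
\[
\det(\mat{I}+\lambda\mat{T}) = \Phi^2,\qquad\text{where}\quad
\Phi = \sum_{S:\ \det\mat{B}_{S,S}=1}\lambda^{|S|/2}\prod_{i\in S}d_i.
\]
The empty set contributes the term $1$. A symmetric matrix of rank $2g$ has a nonsingular principal submatrix of order $2g$, so $\Phi$ has degree $g$ in $\lambda$. The nonzero eigenvalues of $\mat{T}$ are the reciprocals of the roots of $\Phi^2$, with the same multiplicities. It remains to show that $\Phi$ has no repeated root.

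Factor $\Phi=\Phi_1\cdots\Phi_t$ into irreducibles in $\F_2[\lambda,d]$. At $d=0$ we have $\Phi=1$, so every $\Phi_a$ becomes $1$ there. In particular the set $I_a$ of indices $i$ for which $d_i$ occurs in $\Phi_a$ is nonempty. As $\Phi$ has degree at most one in each $d_i$, the sets $I_a$ are disjoint. Setting $d_i=0$ for all $i\notin I_a$ leaves $\Phi_a$ unchanged and turns every other factor into $1$. Hence
\[
\Phi_a = \sum_{S\subseteq I_a:\ \det\mat{B}_{S,S}=1}\lambda^{|S|/2}\prod_{i\in S}d_i.
\]
Since $\Phi_a\neq1$, there are $i,j\in I_a$ with $\mat{B}_{ij}=1$. So $\Phi_a$ contains the monomial $\lambda d_id_j$, and $\partial\Phi_a/\partial\lambda\neq0$.

By Gauss's lemma each $\Phi_a$ is irreducible in $\F_2(d)[\lambda]$. Having nonzero derivative, it has no repeated root. The $\Phi_a$ are distinct and all equal $1$ at $\lambda=0$, so no two are proportional over $\F_2(d)$. Hence no two have a common root.
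\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hankel}]
Work over the algebraic closure of $\F_2(d)$. Let $\theta_1,\dots,\theta_g$ be the eigenvalues from Lemma~\ref{lem:separable}, and let $V_1,\dots,V_g$ be their two-dimensional generalized eigenspaces. By (\ref{eq:adjoint}), $\mat{T}$ is self-adjoint for $B$. So its generalized eigenspaces for distinct eigenvalues, including $0$, are $B$-orthogonal. If $B$ vanished on $V_a\times V_a$, then $V_a$ would be orthogonal to the whole space. It would then lie in $\ker\mat{B}\subseteq\ker\mat{T}$, contrary to $\theta_a\neq0$. So $V_a$ has a basis $u^{(a)},v^{(a)}$ with $B(u^{(a)},v^{(a)})=1$. The vector $\mat{T}v^{(a)}$ lies in $V_a$ and is orthogonal to $v^{(a)}$ by (\ref{eq:adjoint}). It is therefore a multiple of $v^{(a)}$, and the multiple must be $\theta_a$.

Fix $j\leq g$ and take $u=\sum_{a\leq j}u^{(a)}$ and $v=\sum_{a\leq j}v^{(a)}$. Then $B(u,\mat{T}^kv) = \sum_{a\leq j}\theta_a^k$. The Hankel matrix is the product of the Vandermonde matrix of $\theta_1,\dots,\theta_j$ with its transpose, so
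\[
\Delta_j(d,u,v) = \prod_{a<b\leq j}(\theta_a-\theta_b)^2\neq0.
\]
Thus $\Delta_j$ is not the zero polynomial.

The entry $B(u,\mat{T}^kv)$ is homogeneous of degree $2k+2$ in $(d,u,v)$. So $\Delta_j$ has degree $\sum_{0\leq a<j}(4a+2) = 2j^2$. A nonzero polynomial of degree $D$ vanishes at a uniformly random point over $K$ with probability at most $D/|K|$ \cite{Sch80}. The product $\Delta_1\cdots\Delta_g$ has degree at most $2g^3\leq m^3$, and Lemma~\ref{lem:lanczos} gives the last claim.
\end{proof}

\end{document}
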